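# Large-Amplitude Mixed-Autonomy Traffic with a Common Pressure or Ordered Speeds: Global Solutions, Decay and Boundary Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boundary controllers for traffic with human-driven vehicles (HV) and autonomous vehicles (AV) are designed on the linearization of a $4\times4$ two-class Aw–Rascle–Zhang model. We construct global bounded weak solutions of the nonlinear model, on a ring or on the line, for pressure exponents at least $2$, in two cases. If the classes share a pressure law, the initial densities may be any bounded nonnegative functions, and the deviations from the equilibrium speeds any functions of bounded variation (BV). If the pressures satisfy an ordering condition, which holds for parameters used in the control literature, the densities may be arbitrary in a convex region, and the deviations must be small in BV. On a ring, the occupancy and the speeds converge to uniform flow. The classes also become uniformly mixed, unless their fundamental diagrams coincide. In the ordered case with positive speeds, control at both ends of a road reaches any mixed congested equilibrium of the region in finite time, with three updates. Uniqueness is not proved.

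## I. Introduction

Ramp metering and variable speed limits are meant to remove stop-and-go waves, which have large amplitude and contain shocks. For traffic with two vehicle classes, control design uses an extension [5] of the Aw–Rascle–Zhang (ARZ) model [3], [4]. Burkhardt, Yu and Krstic [2] stabilized its linearization by backstepping. Zhang and Yu [1] interpreted the classes as HV and AV with different spacings and proposed an event-triggered controller for the linearization. These works leave open whether the nonlinear model has global solutions containing large waves, and whether those waves can be removed.

Glimm's theory [6] requires small total variation and strict hyperbolicity. Here the system is not even diagonalizable where the two speeds agree. Its first-order reduction also has an umbilic point, as Benzoni-Gavage and Colombo observed for proportional speed laws [7]. Multi-class models with a single velocity have more structure [8], [9], but exclude overtaking. Explicit Riemann variables exist for a special first-order system with linear speeds [10]. Two-species cross-diffusion systems were recently solved by compensated compactness [11], [12], but there diffusion regularizes the total density. We know of no large-data existence theorem for the second-order model with two velocities.

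This paper makes three contributions, all for pressure exponents at least $2$.

- Theorem 7 gives global solutions. With a common pressure it needs no smallness: vacuum, pure platoons and reversals of overtaking are allowed. With ordered speeds, the densities lie in a convex region and the speed deviations are small in BV.
- Theorem 8 shows that, in both cases, oscillations of occupancy and speed die out on a ring.
- Theorem 9 gives exact control from both ends with three updates, in the ordered case with positive speeds.

We use the compensated compactness method of Tartar, Murat and DiPerna [13]–[15], which Chen and Kan applied to a class of umbilic $2\times2$ systems [17]. The one-sided entropies come from Serre [16], their expansions from Lax [18], and the convexity argument from Dafermos [20]. Working only with entropies that vanish at the singular state follows the treatment of vacuum in [19]. The density bound modifies invariant regions [21] in the manner of Tsuge [22]. The decay proof uses the scaling of Chen and Frid [23], and the control is a form of Coron's return method [25]. Our task is to make these tools work for the $4\times4$ system, across the states where it loses hyperbolicity.

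Section II states the model and the assumptions. Section III constructs Riemann coordinates and entropies. Section IV proves existence, and Section V treats decay and control. Section VI checks the assumptions for published parameters.

## II. Nonlinear Mixed-Autonomy Traffic PDE Model

Index $1$ denotes HV and index $2$ denotes AV. Let $\rho_i$, $v_i$ and $s_i$ be the density, speed and car-following gap of class $i$. With vehicle width $d$, vehicle length $l$ and road width $W$, put
$$u_i=\frac{d(l+s_i)}{W}\rho_i,\qquad r=u_1+u_2 .$$
Thus $r$ is the area occupancy, and the spacings enter only through this scaling. The equilibrium speeds are
$$V_i(r)=c_i-p_i(r),\qquad p_i(r)=c_i\,(r/\overline{AO}_i)^{\gamma_i},\qquad c_i>0,\quad\gamma_i\ge2 .$$
In terms of the deviations $w_i=v_i-V_i(r)$, the conservative form of the model in [1] is
$$\partial_tu_i+\partial_x(u_iv_i)=0,\qquad \partial_t(u_iw_i)+\partial_x(u_iv_iw_i)=-\frac{u_iw_i}{\tau_i}. \tag{1}$$
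The road $\mathbb T$ is a ring of length $L$, or the line if $L=\infty$. We write
$$\tau=\max_i\tau_i,\qquad \|w\|_{BV}=\sum_i\big(\|w_i\|_\infty+TV(w_i)\big),\qquad \omega=w_1-w_2,\qquad \Delta=v_1-v_2 .$$
If $\Delta=0$ and $u_1,u_2>0$, the common speed is a triple eigenvalue of (1) with only two independent eigenvectors.

Freezing $w$ gives a $2\times2$ system with flux $f_i=u_iv_i$, which is $C^3$ on the closed quadrant. Its eigenvalues are $\lambda\le\mu$. We call the integral curves of the corresponding eigenvectors *slow* and *fast* curves. They depend on $w$ only through $\omega$. Let $\mathcal D_A=\mathcal D_A(\omega)$ be the closed region bounded by the axes and the fast curve through $(0,A)$. We assume one of the following.

**(C) Common pressure.** $p_1=p_2$. The free speeds, spacings and relaxation times are arbitrary.

**(O) Ordered speeds.** There are $0<A<R$ such that, at $w=0$,
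$$\gamma_1\ge\gamma_2,\qquad \Delta>0,\qquad 2r(p_1'-p_2')+(\gamma_2-1)\Delta>0\qquad(0\le r\le R), \tag{2}$$
and the fast curve from $(0,A)$ reaches the axis $u_2=0$ at some $r<R$.

In case (O) this curve meets the axis transversally, as shown below. The assumptions therefore persist for $|\omega|\le\omega_0$, with some $\omega_0>0$, and we restrict $\omega$ to that range. In case (C), $\Delta=c_1-c_2+\omega$ does not depend on $r$. If $\Delta>0$, then (2) holds for all $r$ and any $A$ may be used. If $\Delta<0$, the same is true after exchanging the classes.

## III. Riemann Coordinates and Entropy Design

In this section $w$ is frozen. Letter subscripts denote derivatives.

### A. Wave curves

**Lemma 1.** Let $\Delta>0$.

1. We have $\lambda\le v_2\le\mu\le v_1$, and $\lambda<v_2<\mu$ if $u_2>0$. The eigenvalues coincide only at one point $u^\circ=(r^\circ,0)$, which depends continuously on $\omega$.
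2. The region $\mathcal D_A$ lies under a concave decreasing graph. There is a homeomorphism $(a,b):\mathcal D_A\to[0,A]^2$, with $a$ constant on fast curves, $a(0,u_2)=u_2$, and $b$ constant on slow curves. It sends $u^\circ$ to $(0,0)$ and $\{u_2=0\}$ onto $\{ab=0\}$. Away from $u^\circ$ it is a diffeomorphism, of class $C^2$ in $(u,\omega)$.
3. Away from $0$ and $u^\circ$, each eigenvalue has negative $r$-derivative along its own curves.
4. Away from $u^\circ$, $D^2a(u_b,u_b)\ge0$, strictly if $a>0$. Also $D^2b(u_a,u_a)\ge0$, strictly if $0<b<A$.

*Proof.* With $y_i=v_i-\sigma$, the characteristic polynomial in $\sigma$ is $y_1y_2-u_1p_1'y_2-u_2p_2'y_1$. It equals $-u_2p_2'\Delta$ at $v_2$ and $u_1p_1'\Delta$ at $v_1$. This gives the ordering. A double root requires $u_2=0$ and $\Delta=rp_1'$. Put $k_i=p_i''/p_i'=(\gamma_i-1)/r$. At a zero of $\Delta-rp_1'$, its derivative is $-(2p_1'-p_2'+k_1\Delta)$, which is negative by (2). So there is at most one zero $r^\circ$, and it is simple.

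Since $\Delta\ne0$, the vector $(-1,1)$ is never an eigenvector. Normalize eigenvectors $\pi$ by $\pi_1+\pi_2=1$, so that curves are parametrized by $r$. Then $\pi$ is continuous, also at $u^\circ$, and
$$y_i\pi_i=u_ip_i'. \tag{3}$$
In the open quadrant, the slow field has $\pi_1,\pi_2>0$, and the fast field has $\pi_1>1$, $\pi_2<0$. The axis $u_1=0$ is a slow curve. The axis $u_2=0$ is a fast curve for $r<r^\circ$ and a slow curve for $r>r^\circ$. On it, the other field has $\pi_2=1-rp_1'/\Delta$.

Differentiating (3) along a curve gives $y_i\pi_i'=\pi_i(2p_i'+k_iy_i+\sigma')$. By the trace formula, $D=\pi_1y_2+\pi_2y_1$ is the other eigenvalue minus $\sigma$. Using $\pi_1'+\pi_2'=0$, we obtain
$$\begin{aligned}
D\pi_1'&=\pi_1\pi_2\big[2(p_1'-p_2')+(k_1-k_2)y_1+k_2\Delta\big],\\
-D\sigma'&=2\pi_1y_2p_1'+2\pi_2y_1p_2'+y_1y_2\big[k_2+\pi_1(k_1-k_2)\big].
\end{aligned}$$
Both brackets are positive. Each of $\pi_1\pi_2$, $\pi_1y_2$, $\pi_2y_1$ and $y_1y_2$ vanishes or has the sign of $D$. Hence $\sigma'\le-2\min_ip_i'$, which is part 3. Moreover $\pi_1'\ge0$, strictly where $\pi_1\pi_2\neq0$.

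On the fast curve from $(0,a)$, $a>0$, the component $\pi_2$ starts negative and decreases. The curve is therefore concave and meets $u_2=0$ transversally. It follows that $r^\circ$ exists and that the meeting point has $r>r^\circ$. Likewise, an interior slow curve followed backward meets $u_2=0$ transversally, at some $r<r^\circ$.

For $u\ne u^\circ$, follow the fast curve backward to $(0,a)$. Follow the slow curve forward to the upper boundary of $\mathcal D_A$, and let $b$ be the value of $u_2$ there. Both paths avoid $u^\circ$ and end transversally, so $(a,b)$ is a local $C^2$ diffeomorphism. Along each fast curve $b$ is strictly monotone. By the previous paragraph it takes all values in $[0,A]$ if $a>0$, and all values in $(0,A]$ if $a=0$. Thus $(a,b)$ maps $\mathcal D_A\setminus\{u^\circ\}$ homeomorphically onto the square minus its corner, and extends to $u^\circ$ by compactness.

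The derivatives of $a$ and $b$ in the direction $(-1,1)$ never vanish. They are positive, as one sees on $\{a=0\}$ and $\{b=A\}$. Along a fast curve, $D^2a(\pi,\pi)=\pi_1'\,\nabla a\cdot(-1,1)$. The same identity holds for $b$ along slow curves. This proves part 4. ∎

### B. Entropies vanishing near the umbilic point

An entropy pair $(\eta,q)$ satisfies $q_a=\lambda\eta_a$ and $q_b=\mu\eta_b$. Equivalently,
$$\eta_{ab}=e_1\eta_a+e_2\eta_b,\qquad e_1=\frac{\lambda_b}{\mu-\lambda},\quad e_2=-\frac{\mu_a}{\mu-\lambda}. \tag{4}$$

**Lemma 2.** Let $\Delta>0$, and let $\varphi\in C^2([0,\infty))$ vanish near $r^\circ$. There is an entropy pair $(\eta_\varphi,q_\varphi)$, linear in $\varphi$, with $\eta_\varphi(u_1,0)=\varphi(u_1)$. The functions $\eta_\varphi$, $\nabla\eta_\varphi$ and $q_\varphi$ are $C^1$ in $(u,w)$. If $\varphi$ is convex, so is $\eta_\varphi$.

If $\varphi$ is supported in $r>r^\circ$, the pair vanishes near $\{a=0\}$ and is said to be of *$a$-type*. For each $\xi\in(0,A)$, some convex $a$-type pair vanishes on $\{a\le\xi\}$ and has $\eta>0$ and $D^2\eta>0$ on $\{a>\xi\}$. The same statements hold with $r<r^\circ$ and $b$ in place of $a$.

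*Proof.* Split $\varphi$ at $r^\circ$ and consider the part supported in $r>r^\circ$. For small $\xi>0$, solve (4) on $[\xi,A]\times[0,A]$, with $\eta=0$ on $a=\xi$ and $\eta=\varphi(u_1)$ on $b=0$. This is a linear Volterra system for $(\eta_a,\eta_b)$ whose coefficients and data are $C^1$ in $(a,b,\omega)$. Its solution is therefore $C^1$. Extend $\eta$ and $q$ by zero.

The components of $u$ also solve (4), so $D^2\eta(u_a,u_b)=0$. Put
$$\mathcal A=D^2\eta(u_a,u_a)=\eta_{aa}-\nabla\eta\cdot u_{aa},\qquad \mathcal B=D^2\eta(u_b,u_b).$$
Differentiating (4) for $\eta$ and for $u$ gives $\mathcal A_b=e_1\mathcal A-D^2\eta(u_b,u_{aa})$. The $u_b$-component of $u_{aa}$ is $\nabla b\cdot u_{aa}=-D^2b(u_a,u_a)$. Together with the symmetric computation, this yields
$$\mathcal A_b=e_1\mathcal A+D^2b(u_a,u_a)\,\mathcal B,\qquad \mathcal B_a=e_2\mathcal B+D^2a(u_b,u_b)\,\mathcal A .$$
The data are $\mathcal A=\varphi''|u_a|^2$ on $b=0$ and $\mathcal B=0$ on $a=\xi$. The coupling coefficients are nonnegative by Lemma 1. After removing the diagonal terms by integrating factors, Picard iteration gives $\mathcal A,\mathcal B\ge0$ whenever $\varphi''\ge0$.

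Take $\varphi=(r-r_1)_+^3$ with $a(r_1,0)=\xi$. On $\{a>\xi\}$ we get $\mathcal A>0$ from the data, and then $\mathcal B>0$ from the strict inequality in Lemma 1. Convexity gives $\eta>0$ there. For the $b$-type part, exchange $a$ and $b$ and use $(r_1-r)_+^3$. ∎

In case (C) we extend this construction to every $\omega$. If $\Delta<0$, exchange the classes. If $\Delta=0$, put $u^\circ=0$, $r^\circ=0$ and $\eta_\varphi=\varphi(r)$, with flux $\int_0^r\varphi'\,(rv_1)'\,dr$.

These definitions match. At $\Delta=0$, the frozen system has eigenvalues $v_1-rp_1'$ and $v_1$, with eigenvectors $u$ and $(1,-1)$. On a compact range of positive $r$, it remains strictly hyperbolic for small $|\Delta|$, and both axes are slow curves. There the coordinates $(a,b)$ are smooth in $\omega$ across $\Delta=0$, and
$$a=r+O(\Delta)\quad\text{in }C^2. \tag{5}$$
The problem for (4), with data on either axis, has the solution $\varphi(r)$ at $\Delta=0$.

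A *test pair* is $(\eta,q)=\chi(\omega)(\eta_\varphi,q_\varphi)$. Here $\chi\ge0$ is Lipschitz with compact support, and $\varphi$ vanishes on a relatively open interval containing $r^\circ(\operatorname{supp}\chi)$. By the above, $\eta$, $\nabla\eta$ and $q$ are locally Lipschitz in $(u,w)$, and $D^2\eta$ is continuous. We call the pair convex if $\varphi$ is convex. Every test pair is a difference of convex ones.

### C. Exclusion of oscillations

**Lemma 3.** Let $\nu$ be a compactly supported probability measure on the quadrant, supported in $\mathcal D_A$ in case (O). Denote its averages by $\langle\cdot\rangle$. Suppose that
$$\langle\eta\tilde q-\tilde\eta q\rangle=\langle\eta\rangle\langle\tilde q\rangle-\langle\tilde\eta\rangle\langle q\rangle \tag{6}$$
for any two of the pairs $(u_i,u_iv_i)$ and $(\eta_\varphi,q_\varphi)$. If $\Delta\ne0$, then $\nu$ is a point mass. If $\Delta=0$, then $r$ is constant on its support.

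*Proof.* Let $\Delta=0$ and $F(r)=rv_1$. Apply (6) to $(r,F)$ and, by $C^1$ approximation, to $\varphi=r^2$. Then
$$(r-\tilde r)\int_{\tilde r}^r\varphi'F'-\int_{\tilde r}^r\varphi'\int_{\tilde r}^rF'$$
has zero $\nu\otimes\nu$ average. It is negative for $r\neq\tilde r$, because $\varphi'$ increases and $F'$ decreases strictly. So $r$ is constant.

It remains to treat $\Delta>0$. Let $a^+$ and $b^+$ be the maxima of $a$ and $b$ on the support.

*Step 1: oscillating entropies.* Put $X=q-\lambda\eta$ and $Y=q-\mu\eta$. The entropy equations become
$$X_a=\alpha(Y-X),\qquad Y_b=\beta(Y-X),\qquad \alpha=\frac{\lambda_a}{\mu-\lambda},\quad\beta=\frac{\mu_b}{\mu-\lambda}.$$
Also $\eta\tilde q-\tilde\eta q=(X\tilde Y-\tilde XY)/(\mu-\lambda)$.

Let $\phi$ be real, smooth and zero near $0$. Solve this system with $X=0$ for small $a$ and $Y=\phi(a)e^{\mathrm ina}$ on $b=0$. The trace of $\eta$ on $b=0$ is $C^2$, so the solution is a complex $a$-type pair $(\eta_n,q_n)$. Define $g$ and $\hat g$ by
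$$g_b=\beta g,\qquad \hat g_b=\beta(\hat g-\alpha g),\qquad (g,\hat g)=(1,0)\text{ on }b=0 .$$
Then, uniformly as $n\to\infty$,
$$X=\frac{\alpha g\phi}{\mathrm in}e^{\mathrm ina}+o(1/n),\qquad Y=\Big(g+\frac{\hat g}{\mathrm in}\Big)\phi e^{\mathrm ina}+o(1/n). \tag{7}$$
Indeed, the displayed terms satisfy the data and the second equation exactly. In the first equation they leave $n^{-1}e^{\mathrm ina}$ times a fixed continuous function. Its primitive in $a$ is uniformly $o(1/n)$ by the Riemann–Lebesgue lemma, and the Volterra estimate gives (7).

*Step 2: at most four points.* Suppose $a^+>0$, and take $0<\xi<a^+$. Lemma 2 gives a pair $(\eta,q)$ vanishing on $\{a\le\xi\}$ with $\langle\eta\rangle>0$. Choose $\phi$ supported in $(0,\xi)$. By (7), $\eta_n$ and $q_n$ are $o(1/n)$ on $\{a\ge\xi\}$. Hence (6) gives
$$\langle q_n\rangle=\frac{\langle q\rangle}{\langle\eta\rangle}\langle\eta_n\rangle+o(1/n).$$
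Now apply (6) to $(\eta_n,q_n)$ and its complex conjugate. The right side is $o(1/n)$. By (7), the left side is
$$\frac{2}{\mathrm in}\Big\langle\frac{\alpha g^2\phi^2}{\mu-\lambda}\Big\rangle+o(1/n).$$
By Lemma 1, $\alpha$ has a strict sign on $\{a>0\}$. Therefore $\nu\{0<a<a^+\}=0$. The same argument applies to $b$, since $\beta$ has a strict sign on $\{0<b<A\}$. In the coordinates $(a,b)$, the support is thus contained in
$$(0,0),\qquad P_1=(a^+,0),\qquad P_2=(0,b^+),\qquad P=(a^+,b^+).$$

*Step 3: one point.* On the axis $u_2=0$, a pair equals $\big(\varphi(r),\int_{r^\circ}^r\varphi'F'\big)$ with $F=rv_1$ strictly concave. So if $a^+>0$, two $a$-type pairs have $\eta\tilde q-\tilde\eta q\ne0$ at $P_1$. The analogue holds at $P_2$.

Suppose first that $\nu$ is carried by this axis. If $a^+>0$, those two pairs give $\nu(P_1)=\nu(P_1)^2$, so $\nu(P_1)=1$. The case $b^+>0$ is the same. Otherwise $\nu$ is concentrated at $u^\circ$.

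In the remaining case $a^+,b^+>0$ and $\theta=\nu(P)>0$. Suppose $\theta<1$. Identity (6) is unchanged if each flux $q$ is replaced by $h=q-v_2(P)\eta$. The entropy $u_2$ is nonzero only at $P$, and its $h$ vanishes on the whole support. Pairing with it gives $\langle h\rangle=h(P)$ for every pair. For $a$-type pairs this reads
$$h(P)=\kappa\,h(P_1),\qquad \kappa=\nu(P_1)/(1-\theta).$$
Since $\lambda(P)\ne v_2(P)$, formula (7) with $\phi(a^+)\ne0$ gives a pair with $h(P)\ne0$. So $\kappa\ne0$. For two $a$-type pairs, (6) now becomes
$$0=\big\langle\eta(\tilde h-\langle\tilde h\rangle)-\tilde\eta(h-\langle h\rangle)\big\rangle=\nu(P_1)(1-\kappa)(\eta\tilde q-\tilde\eta q)(P_1).$$
Thus $\kappa=1$, that is, $\nu(P_1)=1-\theta$. Since $\mu(P)\neq v_2(P)$, the $b$-type pairs likewise give $\nu(P_2)=1-\theta$. The total mass is then at least $2-\theta>1$, a contradiction. ∎

## IV. Global Solutions

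### A. Admissibility and compactness

**Definition 4.** An *admissible solution* with data $(u_0,w_0)$ is a bounded weak solution of (1) with these data and the following properties.

- $u_i\ge0$, and $\|w(t)\|_{BV}\le e^{-t/\tau}\|w_0\|_{BV}$ for almost every $t$. In case (O), also $|\omega|\le\omega_0$ and $u\in\mathcal D_A(\omega)$.
- There is a measure $\mathfrak m\ge0$, with $\mathfrak m(I\times\mathbb T)\le\|w_0\|_{BV}\int_Ie^{-t/\tau}dt$ for all intervals $I$, such that every convex test pair satisfies
$$\partial_t\eta+\partial_xq\le C_\eta(\mathfrak m+|w|)\qquad(t>0). \tag{8}$$

For $w_0=0$, (8) is the usual entropy inequality for these pairs.

We use two standard facts [13], [14]. By the div–curl lemma, if two bounded sequences of pairs have $\partial_t\eta+\partial_xq$ precompact in $H^{-1}_{\rm loc}$, their Young measures satisfy (6) almost everywhere. By Murat's lemma, this precompactness holds for a bounded sequence of pairs if $\partial_t\eta+\partial_xq$ is the sum of a precompact sequence and a locally bounded sequence of measures.

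**Lemma 5.** Let $(u^n,w^n)$ be bounded, with values as in Definition 4. Suppose $u^n\rightharpoonup u$ weakly-$*$ and $w^n\to w$ almost everywhere. Suppose also that $\partial_t\eta+\partial_xq$ is precompact in $H^{-1}_{\rm loc}$ along the sequence, for $(u_i,u_iv_i)$ and for every test pair. Then $r^n$, $v_i^n$ and all test pairs converge in $L^1_{\rm loc}$ to their values at $(u,w)$.

*Proof.* The Young measure has the form $\nu_{t,x}\otimes\delta_{w(t,x)}$. Almost every point is a Lebesgue point for the averages of all continuous functions. At such a point (6) holds for all the pairs in Lemma 3, since we may choose $\chi(\omega(t,x))=1$. If $\Delta\neq0$, then $\nu_{t,x}$ is a point mass. If $\Delta=0$, then $r$ is constant on its support, and the listed functions depend on $u$ only through $r$. ∎

### B. Viscous approximation and density bound

We approximate $w_i$ by a function of the cumulative vehicle count. Mollify $u_{i,0}$, $w_{i,0}$ and the measure $|\partial_xw_{i,0}|$ at scale $\delta$, and add $\delta$ to the densities. Call the results $u_i^\delta$, $w_i^\delta$ and $m_i^\delta$. With $N_i^\delta=\int_0^xu_i^\delta$, define
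$$G_i(N_i^\delta)=w_i^\delta,\qquad H_i(N_i^\delta)\,u_i^\delta=m_i^\delta .$$
These functions are smooth, bounded with bounded derivatives, and $|G_i'|\le H_i$. We write $C_\delta$ for constants that may depend on $\delta$ but not on $\varepsilon$.

Let $\mathcal L=\partial_t-\varepsilon\partial_{xx}$, and solve
$$\mathcal LN_i=-u_iv_i,\qquad u_i=\partial_xN_i,\qquad w_i=e^{-t/\tau_i}G_i(N_i),\qquad N_i(0)=N_i^\delta. \tag{9}$$
Then $\mathcal Lu_i=-\partial_x(u_iv_i)$. Duhamel's formula gives a classical solution for as long as $u$ stays bounded, and $u_i>0$ by the maximum principle. Put
$$m_i=e^{-t/\tau_i}H_i(N_i)u_i,\qquad m=m_1+m_2 .$$
We have $|\partial_xw_i|\le m_i$ and $\int_{\mathbb T}m_i\,dx=e^{-t/\tau_i}TV(w_{i,0})$. Moreover,
$$\mathcal Lw_i=-v_i\partial_xw_i-\frac{w_i}{\tau_i}+O_i,\qquad \mathcal Lm_i=-\partial_x(v_im_i+O_i)-\frac{m_i}{\tau_i}, \tag{10}$$
where each $O_i$ is bounded by $\varepsilon C_\delta e^{-t/\tau_i}$.

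For $\varepsilon$ small in terms of $\delta$,
$$\varepsilon|u_x|\le C, \tag{11}$$
where $C$ depends only on the pressure laws and on bounds for $u$ and $v$ up to the current time. To see this, use the variables $(t,x)/\varepsilon$, in which $|w_x|$ and the initial $|u_x|$ are at most $1$. Let $S$ be the running supremum of $|u_x|$. Duhamel's formula over a time $h$ gives $S\le1+Ch^{-1/2}+Ch^{1/2}(S+1)$. Now fix $h$ small.

**Lemma 6.** Let $u_0\ge0$ be bounded and $w_0\in BV(\mathbb T)$. Take $\delta$ small and then $\varepsilon$ small.

1. In case (C), the solution of (9) is global and $r$ is bounded independently of $t$, $\varepsilon$ and $\delta$.
2. In case (O), let $0<A_0<A$. There is $\delta_0>0$, depending only on the speed laws, $A_0$ and $A$, such that the solution is global and $u\in\mathcal D_A(\omega)$ whenever
$$u_0(x)\in\mathcal D_{A_0}(0)\ \text{a.e.},\qquad (1+\tau/L)\|w_0\|_{BV}\le\delta_0. \tag{12}$$

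*Proof.* We work on a band $A_1\le a\le A$. In case (O), fix $A_1\in(A_0,A)$. In case (C), take $A_1=1$ and $A=3/2$. In that case we keep the pressure fixed and assume for now that $c_1$, $c_2$ and $\|w_0\|_{BV}$ are small, so that (5) applies.

On the band, $v_i-\lambda\ge c>0$, and for every vector $\zeta$,
$$D^2a(\zeta,\zeta)\ge-\vartheta|\zeta||\nabla a\cdot\zeta|-C|\nabla a\cdot\zeta|^2. \tag{13}$$
In case (O) this holds with $\vartheta=0$, by the strict inequality in Lemma 1. In case (C) it holds with $\vartheta=O(\sup|\Delta|)$. Indeed, the sublevel sets of $a$ are convex for either sign of $\Delta$, and $D^2a=O(\Delta)$. Put
$$E(t)=\sum_i\big[(\tau_i^{-1}+L^{-1})\|w_0\|_{BV}+\varepsilon C_\delta\big]e^{-t/\tau_i}.$$

Let $Z=a(u,\omega)$, and suppose that $u$ has stayed in $\mathcal D_A$ so far. Since $\nabla a\,Df=\lambda\nabla a$, formulas (10) and (11) give on the band
$$(\mathcal L+\lambda\partial_x)Z\le Cm+CE-\varepsilon D^2a(u_x,u_x).$$
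To cancel $Cm$, let $K$ be the odd kernel whose derivative is the unit mass at $0$ minus $1/L$. Thus $|K|\le1/2$. Set $\Phi=K*m$. Then $|\Phi|\le\|w_0\|_{BV}$ and $|\Phi_x-m|\le E$. By (10),
$$(\mathcal L+\lambda\partial_x)\Phi\le-\sum_i(v_i-\lambda)m_i+CE\le-cm+CE .$$

Let $\Psi=Z+\Lambda\Phi$, with a constant $\Lambda>0$. Then
$$|\nabla a\cdot u_x|\le|\Psi_x|+(C+\Lambda)m+\Lambda E .$$
Insert this in (13) and use (11). The terms $\varepsilon m^2$ and $\varepsilon E^2$ are absorbed in $E$, and $\varepsilon|\Psi_x|$ is bounded. The total coefficient of $m$ is at most $C-c\Lambda+C\vartheta(C+\Lambda)$. It is negative for $\vartheta$ small and $\Lambda$ large. Hence, on the band,
$$\mathcal L\Psi\le C|\Psi_x|+CE .$$

Suppose $u(s)\in\mathcal D_{A'}$ with $A'\ge A_1$. Compare $\Psi$ with $A'+\Lambda\|w_0\|_{BV}+C\int_s^tE$. It can exceed this function only inside the band, so the maximum principle applies. We obtain $u(t)\in\mathcal D_{A''}$, where
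$$A''=A'+C\big(\|w_0\|_{BV}+J(s,t)\big)+\varepsilon C_\delta,\qquad J(s,t)=\frac{\|w_0\|_{BV}}L\sum_i\int_s^te^{-t'/\tau_i}dt', \tag{14}$$
provided $A''<A$. The constant $C$ is independent of $L$ and $\tau_i$. In case (O), condition (12) allows $s=0$, $A'=A_1$ and all $t$.

In case (C), let $\gamma$ be the common exponent. The equations and the pressure are invariant under
$$u\mapsto u/\ell,\qquad (v,w,c_i,\varepsilon)\mapsto\ell^{-\gamma}(v,w,c_i,\varepsilon),\qquad (t,\tau_i)\mapsto\ell^\gamma(t,\tau_i).$$
For all large $\ell$, the temporary smallness assumptions hold. The quantity $J$ is invariant, and $J(0,\infty)<\infty$. Divide $[0,\infty)$ into $n$ intervals on each of which $CJ\le1/8$. Suppose $r\le\ell$ up to the start of one interval, with $\ell$ large. After scaling, (5) and (14) give $r\le2\ell$ up to its end. By induction, $r\le2^n\ell_0$ for all time, where $\ell_0$ depends only on the model and on $\|u_0\|_\infty$ and $\|w_0\|_{BV}$. ∎

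### C. Existence

**Theorem 7.** Let $\gamma_1,\gamma_2\ge2$ and $0<L\le\infty$. Let $u_0\in L^\infty(\mathbb T)$ be nonnegative, and let $w_0\in BV(\mathbb T)$. Assume either (C), or (O) together with (12). Then (1) has an admissible solution on $[0,\infty)\times\mathbb T$.

*Proof.* We first let $\varepsilon\to0$ with $\delta$ fixed, passing to subsequences as needed. By Lemma 6 and (11), the functions $N_i$ are uniformly Lipschitz. So $N_i$ and $w_i$ converge locally uniformly.

Put $z=\varepsilon u_x$. From (9),
$$\partial_tw_i=-v_i\partial_xw_i-w_i/\tau_i+e^{-t/\tau_i}G_i'(N_i)z_i .$$
For a convex test pair it follows that
$$\partial_t\eta+\partial_xq=\partial_x(\nabla\eta\cdot z)-\varepsilon D^2\eta(u_x,u_x)+\mathcal R,\qquad|\mathcal R|\le C_\eta(m+|w|)+C_\delta|z|. \tag{15}$$
This uses only Lipschitz dependence of $\eta$, $\nabla\eta$ and $q$ on $w$. The nonnegative term $\varepsilon D^2\eta(u_x,u_x)$ is therefore bounded in $L^1_{\rm loc}$, and $D^2\eta(z,z)\to0$.

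We claim that $z\to0$ in $L^2_{\rm loc}$, although $D^2\eta$ degenerates. Consider the joint Young measure of the bounded sequence $(u,z)$ at a typical point. On its support, $D^2\eta(z,z)=0$ for all convex test pairs. Hence $z_1+z_2=0$ unless $u=u^\circ$. This follows from Lemma 2 if $\Delta\ne0$, and from $\eta_\varphi=\varphi(r)$ if $\Delta=0$.

Multiplying the equation for $u_i$ by $\varepsilon u_i$ shows that $z_i^2+\frac12u_i^2\,\varepsilon\partial_xv_i\to0$ in distributions. Also $z\rightharpoonup0$. Therefore
$$\langle z_i^2\rangle=\tfrac12\big\langle u_i^2p_i'(r)(z_1+z_2)\big\rangle=\tfrac12(u_i^\circ)^2p_i'(r^\circ)\langle z_1+z_2\rangle=0,$$
which proves the claim.

By (15), the identity $\partial_tu_i+\partial_x(u_iv_i)=\partial_xz_i$ and Murat's lemma, Lemma 5 applies. The speeds converge strongly, so the products $u_iv_i$ converge weakly to the correct limits. The limit thus satisfies
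$$\partial_xN_i=u_i,\qquad\partial_tN_i=-u_iv_i .$$
Equality of mixed derivatives, for $N_i$ and for $\int_0^{N_i}G_i$, gives (1) with the mollified data. Passing to the limit in (15) gives (8) with $\mathfrak m=m\,dx\,dt$.

Now let $\delta\to0$. We have $|w_x|+|w_t|\le C(m+|w|)$ uniformly in $\delta$. So $w$ is bounded in $BV_{\rm loc}$ and converges almost everywhere along a subsequence. The left side of (8) is bounded in $W^{-1,\infty}$ and bounded above by locally bounded measures. It is therefore locally bounded as a measure. Murat's lemma and Lemma 5 apply again. Equations (1), their initial data, the bounds on $w$ and inequality (8) pass to the limit, with $\mathfrak m$ a weak limit of $m\,dx\,dt$. ∎

## V. Decay and Boundary Control

### A. Decay on a ring road

**Theorem 8.** Assume (C) or (O), with $L<\infty$. Let $(u,w)$ be any admissible solution, let $\bar u$ be the mean of $u_0$, and put $\bar r=\bar u_1+\bar u_2$. As $t\to\infty$ outside a null set,
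$$\|r(t)-\bar r\|_{L^1}+\sum_i\|v_i(t)-V_i(\bar r)\|_{L^1}\to0 .$$
Unless $V_1\equiv V_2$, also $\|u(t)-\bar u\|_{L^1}\to0$.

*Proof.* Extend the solution periodically and put $(u^n,w^n)(t,x)=(u,w)(nt,nx)$. Then $w^n\to0$ for $t>0$, and $u^n\rightharpoonup\bar u$ by conservation. The right side of (8) has finite mass on $(0,\infty)\times\mathbb T$, so its rescalings are locally bounded measures. Lemma 5 gives $\eta(u^n,w^n)\to\eta(\bar u,0)$ for every convex test pair.

Thus $I(t)=L^{-1}\int_{\mathbb T}\eta\,dx$ has Cesàro limit $\eta(\bar u,0)$. By (8), $I(t)+Ce^{-t/\tau}$ is nonincreasing outside a null set, for a suitable $C$. Hence $I(t)\to\eta(\bar u,0)$.

Along any sequence of times, the distributions of the values of $u(t,\cdot)$ have a subsequential limit $\nu$, with mean $\bar u$. It attains equality in Jensen's inequality for each member of any fixed countable family of convex test entropies. Each of them is therefore affine on every segment joining $\bar u$ to the support of $\nu$.

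If $V_1\not\equiv V_2$, Lemma 2 provides such a family with a positive definite Hessian at each point other than $u^\circ$. So $\nu$ is concentrated at $\bar u$. If $V_1\equiv V_2$, the entropies $(r-1/j)_+^3$ show that $r=\bar r$ on the support. The convergence of the speeds follows from $w\to0$. ∎

The exception is necessary. If $V_1\equiv V_2$, $w_0=0$ and $u_{1,0}+u_{2,0}\equiv\bar r$, then $u_0(x-V_1(\bar r)t)$ is admissible. A difference in spacing alone does not mix the classes.

### B. Exact control with three updates

Consider a road $[0,L_0]$. As usual for entropy solutions [24], the controls are the boundary values of the solution.

**Theorem 9.** Assume (O) with $V_2(R)>0$, and let $0<A_0<A$. Let $u^*\in\mathcal D_A(0)$ have positive components and be congested, that is, $\lambda(u^*)<0$. There are $\delta_1>0$, times $T_1<T_2<T_3$ and a constant state $u^f$ with the following property.

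For all data with $u_0\in\mathcal D_{A_0}(0)$ and $\|w_0\|_{BV}\le\delta_1$, there is a weak solution on $[0,L_0]$, admissible between consecutive switching times, with $(u,w)=(u^*,0)$ for $t\ge T_3$. The inlet is closed until $T_1$, held at $u^f$ until $T_3$, and then held at $u^*$. The outlet discharges onto an initially empty road until $T_2$, and is then held at $u^*$.

*Proof.* We first choose $u^f$, with $w=0$. For $s\in(\lambda(u^*),0]$, put
$$U_i(r,s)=u_i^*\,\frac{V_i(r^*)-s}{V_i(r)-s},\qquad F_s(r)=U_1+U_2-r .$$
Zeros of $F_s$ give the states joined to $u^*$ by the Rankine–Hugoniot relations with speed $s$. The function $F_s$ is strictly convex, with $F_s(0)>0$ and $F_s(r^*)=0$. At a zero,
$$F_s'=\sum_i\frac{U_ip_i'}{V_i-s}-1,$$
which has the sign of $s-\lambda(U)$ by (3). So there is exactly one further zero in $(0,r^*)$. It gives a smooth branch $u(s)$ with $\lambda(u(s))>s$, and $u(s)\to u^*$ as $s\downarrow\lambda(u^*)$. The branch lies componentwise below $u^*$, hence in $\mathcal D_A$.

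For a convex entropy, differentiating the Rankine–Hugoniot relations gives Lax's identity [18]:
$$\frac d{ds}\big[q(u^*)-q(u)-s(\eta(u^*)-\eta(u))\big]=\eta(u)+\nabla\eta(u)\cdot(u^*-u)-\eta(u^*)\le0 .$$
So the shock with left state $u(s)$ and right state $u^*$ is admissible. Since $\lambda(u(0))>0$, we can fix $s<0$ such that $u^f=u(s)$ has $\lambda(u^f)>0$.

Extend $u_0$ by zero and $w_0$ by constants, and apply Theorem 7 on the line. For $\delta_1$ small, all speeds exceed $v_0=V_2(R)/2$. Testing the mass equations with nonincreasing functions of $x-v_0t$ shows that $u=0$ for $x<v_0t$. The road is empty at $T_1=L_0/v_0$. We may then reset $w$ to zero on the road without affecting (1).

From $T_1$, use the centered rarefaction from $u^f$ to vacuum. It follows the slow curve backward to the axis $u_2=0$, which it meets at some $r<r^\circ$, and then follows that axis to the origin. By Lemma 1 its speeds increase from $\lambda(u^f)>0$. The road is in the state $u^f$ at $T_2=T_1+L_0/\lambda(u^f)$.

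Finally, the shock from $u^f$ to $u^*$ enters at the outlet at time $T_2$. It reaches the inlet at $T_3=T_2+L_0/|s|$. ∎

## VI. Numerical Example

We check (O) for the values $\gamma_1=2.5$, $\gamma_2=2$, $\overline{AO}_1=0.9$ and $\overline{AO}_2=0.85$ of [1]. The free speeds $c_1=80$ km/h and $c_2=60$ km/h are taken from [2]. Then $p_1\approx104.1\,r^{2.5}$ and $p_2\approx83.0\,r^2$. On $[0,0.94]$,
$$\Delta=20-p_1+p_2>4,\qquad 2r(p_1'-p_2')+\Delta=20+4p_1-3p_2>17 .$$
By concavity and (3), the fast curve through a point with $u_2>0$ ends at an occupancy of at most
$$r+(\mu-v_2)/p_2'(r). \tag{16}$$
For the point $(0,0.86)$ this is less than $0.931$. So (O) holds with $A=0.86$ and $R=0.94$.

Since $a\le r$, Theorems 7 and 8 cover every initial density with occupancy at most $0.85$, for speed deviations small in BV. This is the whole range in which both equilibrium speeds are nonnegative.

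The equilibrium speeds reported in [1] correspond to $r\approx0.75$, with $u_1>0.2$. For $r=0.75$ and $u_1\ge0.2$, the characteristic equation gives $\mu-v_2<12$. Then (16) is less than $0.847$. Theorem 9 applies to these equilibria with $R=0.849$.

## VII. Conclusions

For pressure exponents at least $2$, the nonlinear mixed-autonomy model has global bounded solutions with large density waves under (C) or (O). Under (C) the data need no smallness, and solutions may pass through the non-hyperbolic equal-speed states. In both cases, oscillations of occupancy and speed decay on a ring. Under (O) with positive speeds, three boundary updates reach a congested equilibrium exactly.

We have not proved uniqueness or a decay rate, and Theorem 7 does not assert that speeds stay nonnegative. For distinct pressures, the speed deviations must be small in BV. The control in Theorem 9 uses both ends and empties the road. Large-data stabilization by outlet metering alone remains open.
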